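# Subanalytic optimistic bilevel problems: from relaxed stationarity to local solutions

Claude

*Autonomous unpublished manuscript*

**Abstract** Lampariello and Sagratella proved that, for a smooth and fully convex lower level with a fixed feasible set, the cluster points of a simple alternating scheme are stationary for a relaxation of the optimistic bilevel problem. We study a restarted version of their scheme with a vanishing relaxation parameter, and obtain guarantees for the unrelaxed problem. We assume globally subanalytic data, compact convex constraint sets, a difference-of-convex upper level objective, and a lower level objective that is convex in the follower's variables and jointly weakly convex. The method solves only convex programs, and its whole sequence of outer iterates converges to a bilevel feasible point. If the restart directions are dense and the lower level solution map has the Aubin property at the limit, then the limit is B-stationary. Under the same conditions, for a generic linear perturbation of the leader's objective alone, it is a local minimizer with quadratic growth. The restart radii may vanish arbitrarily fast. With a more expensive, locally exhaustive choice of restarts, the limit is a local minimizer without the Aubin property or any perturbation.

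**Keywords** Bilevel programming · Value function · B-stationarity · Local minimizers · Subanalytic geometry

## 1 Introduction

The value function reformulation of an optimistic bilevel problem violates the usual constraint qualifications at every feasible point. It is therefore common to let the follower be suboptimal by a tolerance $\varepsilon>0$. Lampariello and Sagratella [18] consider a smooth, jointly convex lower level objective and a fixed lower level feasible set. Their algorithm alternates between solving the follower's problem and solving a leader's problem in which the value function is linearized. Their main result [18, Theorem 4.1] states that every cluster point is stationary for the relaxed problem. As $\varepsilon\downarrow0$, such points accumulate at Fritz John points of the original problem. As noted in [18, Appendix A], every feasible point has this property.

For a fixed tolerance, the result has since been extended to nonsmooth data and coupled constraints [26], to convergence of the whole sequence [12], and to weakly convex lower level objectives [13]. Complexity bounds are also available [1].

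For the unrelaxed problem, the closest results we know are the following.

- Bai, Zeng and Zhang [4] obtain accumulation points that are M-stationary for the KKT reformulation, under Mangasarian–Fromovitz conditions that include one for the complementarity system.
- Yang, Jiang and Yue [25] obtain, almost surely, accumulation points that are Clarke stationary for the leader's reduced objective, when this function is locally Lipschitz and the data are definable. They allow nonconvex lower levels and give complexity bounds, which we do not.

Both stationarity notions can hold at a point that has a feasible direction of first-order descent. B-stationarity excludes such directions. It can be reached for complementarity constrained programs through combinatorial subproblems [21], but even a local solution of the KKT reformulation need not solve the bilevel problem locally [8]. Methods for B- or directional stationarity are also known for difference-of-convex programs with a finite max structure [11, 22], and, through random search steps, for problems over convex sets [14]. Generic convergence to local minimizers is known for weakly convex definable functions [5, 7]. Without weak convexity it can fail for the stochastic subgradient method [19].

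We keep the two subproblems of [18], let $\varepsilon$ vanish, restore feasibility between stages, and try one small restart per stage. Under the assumptions of Sect. 2, Theorem 4.1 shows that the outer iterates converge to a feasible point of the *original* problem. If the solution map has the Aubin property there and the restart directions are dense, the limit is B-stationary and, generically, a strong local minimizer. We need no differentiability, full convexity, uniqueness of the follower's response or partial calmness. The structural assumption that we add to those of [18] is subanalyticity, which covers semialgebraic data and analytic functions on compact boxes.

Several ingredients are borrowed. The gap function is that of [13]. Restarts near stationary points are used in [15], and dense sequences of directions in [3]. Theorem 3.1 adapts to our degenerate, linearized constraint an idea of Schechtman [24], also used in [25]: limits of gradients of a definable family respect a stratification. The genericity argument follows [10].

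Sect. 2 describes the problem class. Sect. 3 studies the subproblems as $\varepsilon\downarrow0$. Sect. 4 contains the algorithm and the main theorem, and Sect. 5 applies it, in particular to the market model of [18]. The subanalytic tools and the genericity argument are deferred to Appendices A and B.

We write $z=(x,y)\in\mathbb R^{n_0}\times\mathbb R^{n_1}=\mathbb R^n$. The symbols $\partial$, $N_C$ and $P_C$ denote the convex subdifferential, the normal cone and the projection, and $T_W(z)$ is the Bouligand tangent cone [23]. "Subanalytic" always means globally subanalytic. The letter $K$ denotes a constant, independent of the iteration and of $\varepsilon$, that may change from line to line.

## 2 A class of optimistic bilevel problems with convex lower level

Consider the problem

$$
\underset{x,y}{\text{minimize}}\ F(x,y)\quad\text{s.t.}\quad x\in X,\quad y\in S(x)\triangleq\operatorname*{argmin}_{w\in U(x)}f(x,w), \tag{SBP}
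$$

where $U(x)=\{w:(x,w)\in\Gamma\}$. We denote by $W$ its feasible set and by $\varphi(x)$ the lower level optimal value. We set $C\triangleq\{(x,y)\in\Gamma:x\in X\}$. The following assumptions hold throughout.

- **(A1)** $X$ and $\Gamma$ are nonempty, compact and convex, and $U(x)\neq\emptyset$ for all $x$ in a neighborhood of $X$.
- **(A2)** $f:\mathbb R^n\to\mathbb R$ is such that $f+\frac\kappa2\|\cdot\|^2$ is convex for a known $\kappa\ge0$, and $f(x,\cdot)$ is convex on $U(x)$ for each $x\in X$.
- **(A3)** $F=F_1-F_2$, where $F_1,F_2:\mathbb R^n\to\mathbb R$ are convex.
- **(A4)** $X,\Gamma,f,F_1,F_2$ are subanalytic.

A function $\psi$ that is convex and $L$-Lipschitz on a compact convex set has the convex extension $z\mapsto\min_q\{\psi(q)+L\|z-q\|\}$, and this operation preserves subanalyticity. Hence every subanalytic instance of [18, Sect. 2] is covered. One takes $\kappa=0$, $F_2=0$ and $\Gamma=X'\times U$, where $X'$ is a small compact convex neighborhood of $X$.

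**Example 1** Suppose that the follower minimizes $f_0(x,w)$ over a compact convex set $U_0$, subject to $c_i(x,w)\le0$ for $i=1,\dots,l$. Let the data be subanalytic, and let $f_0$ and the $c_i$ have Lipschitz gradients and be convex in $w$ only. If Slater's condition holds at each $x\in X$, compactness bounds the multipliers uniformly. For $\mu$ above this bound, the function $f=f_0+\mu\sum_i\max\{c_i,0\}$ has the same minimizers over $U_0$, and it satisfies (A2). So coupled constraints that are not jointly convex are covered too. □

**Definition 1** A point $\bar z\in W$ is *B-stationary* if $F'(\bar z;d)\ge0$ for all $d\in T_W(\bar z)$. It is a *strong local minimizer* if, for some $c>0$, we have $F(z)\ge F(\bar z)+c\|z-\bar z\|^2$ for all $z\in W$ near $\bar z$.

**Definition 2** The map $S$ has the *Aubin property* at $\bar z\in W$, relative to $X$, if $\operatorname{dist}(y,S(x'))\le K\|x-x'\|$ for all $(x,y)\in W$ near $\bar z$ and all $x'\in X$ near $\bar x$.

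Following [13], define

$$
g(z)\triangleq f(z)+\kappa\|z\|^2,\qquad h(z)\triangleq\min_{w\in U(x)}\{f(x,w)+\kappa\|w-y\|^2\}+\kappa\|z\|^2,\qquad G\triangleq g-h. \tag{1}
$$

For $\kappa=0$ we have $G(x,y)=f(x,y)-\varphi(x)$.

**Proposition 1** *The functions $g$ and $h$ are convex and subanalytic, and they are Lipschitz near $C$. On $C$ we have $0\le G\le f-\varphi$, and $W=\{z\in C:G(z)=0\}$.*

*Proof* The value $h(z)$ is the minimum, over $w$ with $(x,w)\in\Gamma$, of the jointly convex function

$$
\Big[f(x,w)+\tfrac\kappa2\|(x,w)\|^2\Big]+\tfrac\kappa2\|x\|^2+\tfrac\kappa2\|w-2y\|^2 .
$$

So $h$ is convex. By (A1) it is finite near $C$, and hence Lipschitz near $C$. The claims on $g$, subanalyticity and the bounds on $G$ are immediate. Finally, $G(z)=0$ means that $y$ minimizes $f(x,\cdot)+\kappa\|\cdot-y\|^2$ over $U(x)$. By convexity of $f(x,\cdot)$, this is equivalent to $y\in S(x)$. □

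The relaxed problem (SBP$_\varepsilon$) consists in minimizing $F$ over $W_\varepsilon\triangleq\{z\in C:G(z)\le\varepsilon\}$. Solving it to local optimality and letting $\varepsilon\downarrow0$ is not enough, even in the setting of [18]. The next example shows this; see [4, 25] for related ones.

**Example 2** Let $X=[-1,1]$, $U=[0,1]^2$, $\kappa=0$ and

$$
F=\tfrac12x+y_1-y_2,\qquad f=\tfrac12(y_1-x)^2+\tfrac12(y_2-x)^2 .
$$

On $W$ we have $y_1=y_2=\max\{x,0\}$ and $F=x/2$. The only B-stationary point is therefore $(-1,0,0)$.

For small $\varepsilon$, let $s=\sqrt{2\varepsilon/5}$ and $z_\varepsilon=(s,0,3s)$. Near $z_\varepsilon$ we have $\varphi=0$, so (SBP$_\varepsilon$) is locally a convex program. Moreover,

$$
f(z_\varepsilon)=\varepsilon,\qquad \nabla F+\tfrac1{2s}\nabla f(z_\varepsilon)=(0,\tfrac12,0)\in-N_C(z_\varepsilon).
$$

Thus $z_\varepsilon$ is a local minimizer of (SBP$_\varepsilon$). It tends to the origin, where $(-1,0,0)$ is a feasible descent direction for (SBP). □

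## 3 Convex subproblems with a vanishing tolerance

Given $u\in C$, choose any $\xi\in\partial h(u)$ and $\eta\in\partial F_2(u)$. The vector $\xi$ is obtained from a primal-dual solution of the follower's convex problem in (1). In the setting of [18], it equals $(\nabla_1f(x,w),0)$ with $w\in S(x)$. The convex function

$$
\widehat G(z)\triangleq g(z)-h(u)-\xi^T(z-u)
$$

majorizes $G$ and agrees with it at $u$. Let $\varepsilon\in(0,1]$ and $\tau\triangleq\varepsilon^{-3}$.

A *descent step* moves from $u\in W_\varepsilon$ to the solution $z$ of

$$
\underset{z\in C}{\text{minimize}}\ F_1(z)-\eta^Tz+\tfrac\tau2\|z-u\|^2\quad\text{s.t.}\quad\widehat G(z)\le\varepsilon. \tag{P1}
$$

In the setting of [18], this is one iteration of their Algorithm 1. We call $r\triangleq\tau\|z-u\|$ the *residual* of the step. Since $u$ is feasible for (P1), strong convexity and the subgradient inequality for $F_2$ give

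$$
z\in W_\varepsilon,\qquad F(u)-F(z)\ge\tau\|z-u\|^2=r\|z-u\|. \tag{2}
$$

A *feasibility step* moves from $u\in C$ to the minimizer $z$ of $\widehat G+\frac12\|\cdot-u\|^2$ over $C$. In the same way,

$$
0\le G(z)\le\widehat G(z)\le G(u)-\|z-u\|^2. \tag{3}
$$

We combine these steps into two procedures.

**Descend$(u,\varepsilon,\rho)$.** Starting from $u\in W_\varepsilon$, make descent steps. Return the end point of the first step whose residual is at most $\rho$.

**Restore$(v,\varepsilon)$.** Given $v=(x,y)\in\mathbb R^n$, form the following candidates and return one that is nearest to $v$.

1. The point $(\hat x,\hat y)$, where $\hat x=P_X(x)$ and $\hat y$ is the projection of $y$ onto the convex set $\{w\in U(\hat x):f(\hat x,w)\le\varphi(\hat x)+\varepsilon\}$.
2. The first point of $W_\varepsilon$ in the sequence that starts at $P_C(v)$ and proceeds by feasibility steps. This candidate is abandoned if a step shorter than $\varepsilon$ ends outside $W_\varepsilon$.

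By (2) and (3), the procedures stop after $O(1+\varepsilon^{-3}\rho^{-2})$ and $O(\varepsilon^{-2})$ steps, respectively. Both return a point of $W_\varepsilon$.

**Proposition 2** *There are $\theta\in[\frac12,1)$ and $\bar e\in(0,1]$ such that the following hold.*

(i) *Every feasibility step with $G(u)\le\bar e$ satisfies $\widehat G(z)^\theta\le\|z-u\|$.*

(ii) *If $G(P_C(v))\le\bar e$, then*
$$\|\mathrm{Restore}(v,\varepsilon)-v\|\le\operatorname{dist}(v,C)+K\,G(P_C(v))^{1-\theta}.$$
*In particular, the left side is at most $K\operatorname{dist}(v,W)^{1-\theta}$ for $v$ near $W$.*

(iii) *If $S$ has the Aubin property at $\bar z$, then $\|\mathrm{Restore}(v,\varepsilon)-v\|\le K\operatorname{dist}(v,W)$ for $v$ near $\bar z$.*

(iv) *For small $\varepsilon$, every descent step with $r\le1$ has a multiplier $\lambda\ge0$ such that, with $b=\tau(u-z)$,*

$$
\begin{gathered}
b\in\partial F_1(z)-\eta+\lambda(\partial g(z)-\xi)+N_C(z),\\
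\lambda(\widehat G(z)-\varepsilon)=0,\qquad(1+\lambda)\|z-u\|\le\varepsilon .
\end{gathered} \tag{4}
$$

*Proof* (i) As in [20], we use the conjugate $h^*$. Let $\Psi(z,\xi)=g(z)+h^*(\xi)-\xi^Tz$ for $z\in C$, and $\Psi=+\infty$ otherwise. This function is lower semicontinuous and subanalytic. For a feasibility step we have $\Psi(z,\xi)=\widehat G(z)$. The optimality condition of the step and the inclusion $u\in\partial h^*(\xi)$ show that $(u-z,u-z)$ is a Fréchet subgradient of $\Psi$ at $(z,\xi)$. All such pairs $(z,\xi)$ lie in a bounded set, so the claim follows from (T3) in Appendix A.

(ii) Let $u^0=P_C(v),u^1,\dots$ be the points generated for the second candidate. If $u^0\in W_\varepsilon$, the bound is trivial. Otherwise let $\delta_i=\|u^i-u^{i-1}\|$, and let $e_i$ be the value at $u^i$ of the model $\widehat G$ built at $u^{i-1}$. By (3) and (i),

$$
e_i^\theta\le\delta_i\quad(i\ge1),\qquad e_{i-1}-e_i\ge\delta_i^2\quad(i\ge2).
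$$

If $u^i\notin W_\varepsilon$, then $\delta_i>\varepsilon^\theta\ge\varepsilon$, so the candidate is never abandoned. Since $e_i\le G(u^0)$ and $\delta_1\le G(u^0)^{1/2}\le G(u^0)^{1-\theta}$, Lemma 1 in Appendix A gives $\sum_i\delta_i\le K\,G(u^0)^{1-\theta}$. The last claim follows from $G(P_C(v))\le K\operatorname{dist}(v,W)$.

(iii) Let $(x',y')$ be a point of $W$ nearest to $v$. Both $\|\hat x-x\|$ and $\|\hat x-x'\|$ are at most $\|x-x'\|$. Moreover,

$$
\|\hat y-y\|\le\operatorname{dist}(y,S(\hat x))\le\|y-y'\|+K\|\hat x-x'\| .
$$

So the first candidate satisfies the bound.

(iv) Let $\varepsilon\le\bar e$, and let $s$ be the result of the feasibility step from $u$ with the same $\xi$. Either $\widehat G(s)\le\varepsilon/2$ or, by (i), $\|s-u\|\ge(\varepsilon/2)^\theta$. By (3) and $2\theta\ge1$, in both cases

$$
\widehat G(s)\le\varepsilon-(\varepsilon/2)^{2\theta}.
$$

Thus (P1) satisfies Slater's condition, which gives the first two relations in (4). Take the scalar product of the inclusion with $s-z$. By convexity and the boundedness of $C$, $b$, $\partial F_1(z)$ and $\eta$, we obtain

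$$
-K\le\lambda(\widehat G(s)-\widehat G(z))\le-\lambda(\varepsilon/2)^{2\theta}.
$$

As $\|z-u\|\le\varepsilon^3$, it follows that $(1+\lambda)\|z-u\|\le K\varepsilon^{3-2\theta}$. This is at most $\varepsilon$ for small $\varepsilon$, because $\theta<1$. □

The multipliers in (4) may blow up as $\varepsilon\downarrow0$. The next theorem shows that the residual nevertheless controls a gradient of $F$ on the unrelaxed feasible set.

For a partition $\mathcal M$ of $W$ into manifolds on which $F$ is smooth, let $\nabla_{\mathcal M}F(p)$ be the gradient of $F$ along the manifold that contains $p$. For $a\in\mathbb R^n$, let $F_a(z)\triangleq F(z)-a^Tz$, with the linear term included in $F_1$.

**Theorem 3.1** *There is a finite partition $\mathcal M$ of $W$ into subanalytic $C^2$ manifolds, on each of which $F$ is $C^2$, with the following property. For some $\gamma>0$ and all small $\varepsilon$, if a descent step with residual $r\le1$ ends at $z$, then there is $p\in W$ such that*

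$$
\|z-p\|\le\varepsilon^\gamma,\qquad\|\nabla_{\mathcal M}F(p)\|\le r+\varepsilon^\gamma. \tag{5}
$$

*The same partition works for every objective $F_a$, with $\gamma$ and the threshold on $\varepsilon$ depending on $a$.*

*Proof* Let $\mathcal R_\varepsilon$ be the set of pairs $(z,b)\in W_\varepsilon\times\mathbb R^n$ that satisfy (4) for some $u\in C$, $\xi\in\partial h(u)$, $\eta\in\partial F_2(u)$ and $\lambda\ge0$. Here $b$ is not required to equal $\tau(u-z)$. These sets are nonempty and form a subanalytic family. Let $\mathcal R_0\subset W\times\mathbb R^n$ be their outer limit as $\varepsilon\downarrow0$. We construct $\mathcal M$ so that

$$
(z,b)\in\mathcal R_0,\quad z\in M\in\mathcal M\quad\Longrightarrow\quad P_{T_M(z)}\,b=\nabla_{\mathcal M}F(z). \tag{6}
$$

*Step 1: reduction to an arc.* Let $M\subset W$ be any subanalytic $C^2$ manifold on which $F$ is $C^2$. Let $B$ be the set of $z\in M$ for which, for some $b$ with $(z,b)\in\mathcal R_0$, the vector $P_{T_M(z)}b$ differs from the gradient of $F$ along $M$. If $\dim M=0$, then $B$ is empty. It suffices to prove that $\dim B<\dim M$ in general. Indeed, we can then start from any partition of $W$ into such manifolds, keep the sets $M\setminus\operatorname{cl}B$, partition the remainder again, and use induction on the dimension.

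Suppose instead that $B$ has interior points in $M$. By (T1), an offending vector $b$ can be chosen as a $C^1$ function of $z$ on an open subset of $M$. Moving in the direction of the discrepancy, we find subanalytic $C^1$ arcs $z(t)\in M$ and $b(t)$, defined on an interval, with

$$
(z(t),b(t))\in\mathcal R_0,\qquad b(t)^T\dot z(t)>\tfrac{d}{dt}F(z(t))\quad\text{for all }t. \tag{7}
$$

*Step 2: approximation of the arc.* For each $t$, the distance from $(z(t),b(t))$ to $\mathcal R_\varepsilon$ has lower limit zero as $\varepsilon\downarrow0$. By (T2), it tends to zero. By (T1), we can choose pairs $(z_\varepsilon(t),b_\varepsilon(t))\in\mathcal R_\varepsilon$ that converge pointwise to $(z(t),b(t))$, together with the corresponding $u_\varepsilon,\xi_\varepsilon,\eta_\varepsilon,\lambda_\varepsilon$, all subanalytic in $(t,\varepsilon)$.

Cell decomposition gives a compact subinterval $I=[t_0,t_1]$, with $t_0<t_1$, and an $\varepsilon_0>0$ such that, on $I\times(0,\varepsilon_0)$, all these maps are $C^1$ and the error $\|(z_\varepsilon,b_\varepsilon)(t)-(z,b)(t)\|$ is monotone in $\varepsilon$. By Dini's theorem, the convergence is uniform on $I$.

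The arcs $z_\varepsilon,\xi_\varepsilon,\eta_\varepsilon$ are uniformly bounded. By (T1), the number of monotonicity intervals of their coordinates is bounded independently of $\varepsilon$. Hence their lengths are at most $K$.

*Step 3: integration.* Fix $\varepsilon$ and drop the subscript. We use the following observation. If $\psi$ is convex, $c$ is a $C^1$ arc and $\psi\circ c$ is differentiable at an interior point $t$, then $(\psi\circ c)'(t)=v^T\dot c(t)$ for every $v\in\partial\psi(c(t))$. This holds because $t$ minimizes $\psi\circ c-v^Tc$. In the same way, $\nu^T\dot z=0$ for every $\nu\in N_C(z)$.

Write $b=\alpha-\eta+\lambda(\beta-\xi)+\nu$, with $\alpha\in\partial F_1(z)$, $\beta\in\partial g(z)$ and $\nu\in N_C(z)$. On the open set where $\lambda>0$, we have $g(z)-h(u)-\xi^T(z-u)=\varepsilon$. Differentiating gives $(\beta-\xi)^T\dot z=\dot\xi^T(z-u)$ almost everywhere on that set. Hence, almost everywhere on $I$,

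$$
b^T\dot z=\frac d{dt}\Big[F_1(z)-F_2(u)-\eta^T(z-u)\Big]+(\dot\eta+\lambda\dot\xi)^T(z-u).
$$

The bracket is Lipschitz in $t$ and equals $F(z)+O(\varepsilon)$. The integral of the last term is $O(\varepsilon)$, by the last relation in (4) and the bound on the lengths. Restoring the subscript, we conclude that

$$
\int_Ib_\varepsilon^T\dot z_\varepsilon\,dt\to F(z(t_1))-F(z(t_0)).
$$

On the other hand, integration by parts and Step 2 give

$$
\int_I(b_\varepsilon^T\dot z_\varepsilon-b^T\dot z)\,dt=\int_I(b_\varepsilon-b)^T\dot z_\varepsilon\,dt+\big[b^T(z_\varepsilon-z)\big]_{t_0}^{t_1}-\int_I\dot b^T(z_\varepsilon-z)\,dt\to0 .
$$

These two limits contradict (7). This proves (6).

*Step 4: the estimate.* By compactness, the supremum of $\operatorname{dist}((z,b),\mathcal R_0)$ over the pairs $(z,b)\in\mathcal R_\varepsilon$ with $\|b\|\le1$ tends to zero with $\varepsilon$. By (T2), it is at most $\varepsilon^\gamma$ for some $\gamma>0$ and all small $\varepsilon$. By Proposition 2(iv), a descent step with $r\le1$ satisfies $(z,\tau(u-z))\in\mathcal R_\varepsilon$. Taking a nearest point of $\mathcal R_0$ and using (6), we obtain (5).

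Finally, replacing $F$ by $F_a$ translates every $\mathcal R_\varepsilon$ by $(0,-a)$. So (6) remains true with the same partition, and Step 4 applies again. □

**Corollary 1** *After increasing $\theta<1$ if necessary, there is a finite set $V\subset\mathbb R$ such that, for small $\varepsilon$, every descent step satisfies*

$$
\operatorname{dist}(F(z),V)\le K\big(r^{1/\theta}+\varepsilon^\gamma\big). \tag{8}
$$

*Proof* Let $V$ be the set of all limits of $F(p_k)$ with $p_k\in W$ and $\nabla_{\mathcal M}F(p_k)\to0$. It is bounded and contains $\min_WF$. Apply (T3) to the finitely many manifolds of $\mathcal M$. This shows that no real number is an accumulation point of $V$, so $V$ is finite.

If $\|\nabla_{\mathcal M}F(p)\|$ is small, then $F(p)$ is close to $V$, and (T3) gives $\operatorname{dist}(F(p),V)^\theta\le\|\nabla_{\mathcal M}F(p)\|$. Together with (5) and the Lipschitz continuity of $F$ on $C$, this proves (8) for $r$ below a fixed threshold. For larger $r$, (8) holds because $F$ is bounded on $C$. □

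Proposition 2 remains valid when $\theta$ is increased, so we use a single $\theta$ from now on.

## 4 A convergent scheme for (SBP)

The scheme uses unit vectors $d^j\in\mathbb R^n$ and three sequences in $(0,1]$: radii $\sigma_j$, stopping tolerances $\rho_j$ and relaxation parameters $\varepsilon_j$. We require

$$
\sigma_j\to0,\qquad\rho_{j+1}\le\tfrac12\rho_j,\qquad\rho_j=O(\sigma_j^m)\ \text{ and }\ \varepsilon_j=O(\rho_j^m)\ \text{ for every }m\in\mathbb N. \tag{9}
$$

One admissible choice is $\sigma_j=2^{-j}$, $\rho_j=2^{-j^2}$, $\varepsilon_j=2^{-j^3}$. Every sequence of radii tending to zero can be completed to an admissible choice, and the exponents $\theta$ and $\gamma$ need not be known.

> **Algorithm 1: Alternating optimization with restarts**
>
> **Data:** $z^0\in\mathbb R^n$, $\{d^j\}$, and $\{\sigma_j\},\{\rho_j\},\{\varepsilon_j\}$ satisfying (9).
>
> **for** $j=0,1,\dots$
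>
> (S.1) $\hat z^j=\mathrm{Descend}(\mathrm{Restore}(z^j,\varepsilon_j),\varepsilon_j,\rho_j)$;
>
> (S.2) $u^j=\mathrm{Restore}(\hat z^j+\sigma_jd^j,\varepsilon_j)$ and $\tilde z^j=\mathrm{Descend}(u^j,\varepsilon_j,\rho_j)$;
>
> (S.3) if $F(\tilde z^j)<F(\hat z^j)-\rho_j$, accept the restart and set $z^{j+1}=\tilde z^j$; otherwise set $z^{j+1}=\hat z^j$.
>
> **end**

We call the restarts *locally exhaustive* if, for every $m$, there are arbitrarily small $\sigma>0$ such that $\{d^j:\sigma_j=\sigma\}$ is a $\sigma^m$-net of the unit sphere. For instance, one can use the radius $2^{-k}$ for a whole block of stages whose directions form a $2^{-k^2}$-net.

**Theorem 4.1** *Assume (A1)–(A4) and (9). For every starting point and every choice of subgradients, the following hold.*

(i) *Only finitely many restarts are accepted. The sequence $\{z^j\}$ converges to a point $\bar z\in W$, and $\|z^{j+1}-\bar z\|=O(\rho_j^\omega)$ for some $\omega>0$.*

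(ii) *If $\{d^j\}$ is dense in the unit sphere and $S$ has the Aubin property at $\bar z$, then $\bar z$ is B-stationary for (SBP).*

(iii) *There is a closed subanalytic set $E\subset\mathbb R^n$ of dimension less than $n$, depending only on the problem data, with the following property. If the algorithm is applied to the objective $F_a$ with $a\notin E$, and the hypotheses of (ii) hold, then $\bar z$ is a strong local minimizer of $F_a$ on $W$.*

(iv) *If the restarts are locally exhaustive, then $\bar z$ is a local minimizer of (SBP). This requires no further assumption on $S$ and no perturbation of $F$.*

*Proof* (i) By (8) and (9), for large $j$ every descent step of stage $j$ satisfies

$$
\operatorname{dist}(F(z),V)\le K\max\{r,\rho_j\}^{1/\theta}. \tag{10}
$$

In particular, $F(\hat z^j)$ and $F(\tilde z^j)$ are within $K\rho_j^{1/\theta}=o(\rho_j)$ of $V$. Call the nearest element of $V$ the *level* of such a point.

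Since $z^j\in W_{\varepsilon_{j-1}}$, Proposition 2(ii) shows that the restoration in (S.1) moves $z^j$ by at most $K\varepsilon_{j-1}^{1-\theta}$. By (2),

$$
F(\hat z^j)\le F(z^j)+K\varepsilon_{j-1}^{1-\theta}.
$$

As $V$ is finite, for large $j$ the level of $\hat z^j$ does not exceed that of $z^j$. An accepted restart lowers $F$ by more than $\rho_j$, and so strictly lowers the level. Hence only finitely many restarts are accepted, and the level is eventually equal to a constant $\bar F$.

For large $j$ we now have $z^j=\hat z^{j-1}$. By monotonicity, all values of $F$ along the descent in (S.1) are within $K\rho_{j-1}^{1/\theta}$ of $\bar F$. Let $\delta_i$ be the length of the $i$-th step of this descent, and let $e_i$ be the value of $F-\bar F$ at its end point. Every step but the last has residual larger than $\rho_j$. For these steps, (2) and (10) give

$$
e_{i-1}-e_i\ge\tau\delta_i^2,\qquad|e_i|^\theta\le K\tau\delta_i .
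$$

By (2), any single step, including the first and the last, has length at most $K\varepsilon_j^{3/2}$. Lemma 1 and (9) therefore give, with $\omega=(1-\theta)/\theta$,

$$
\|\hat z^j-\hat z^{j-1}\|\le K\big(\varepsilon_{j-1}^{1-\theta}+\varepsilon_j^{3/2}+\rho_{j-1}^\omega\big)\le K\rho_{j-1}^\omega .
$$

Since $\rho_{j+1}\le\rho_j/2$, the sequence converges to some $\bar z$, and $\|\hat z^j-\bar z\|\le K\rho_j^\omega$. By continuity, $G(\bar z)=0$ and $F(\bar z)=\bar F$. This proves (i).

We record two consequences. First, by (9),

$$
\|\hat z^j-\bar z\|=O(\sigma_j^m)\quad\text{for every }m. \tag{11}
$$

Second, late restarts are rejected and descent steps do not increase $F$. So, for large $j$,

$$
F(z)\ge\bar F-2\rho_j\quad\text{for every point }z\text{ of the descent in (S.2), including }u^j. \tag{12}
$$

(ii) Let $d\in T_W(\bar z)$ be a unit vector. The subanalytic function $t\mapsto\operatorname{dist}(\bar z+td,W)/t$ has lower limit zero as $t\downarrow0$. By (T2), it tends to zero. Take a subsequence along which $d^j\to d$. By (11) and Proposition 2(iii), along this subsequence,

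$$
u^j=\bar z+\sigma_jd+o(\sigma_j),\qquad F(u^j)=\bar F+\sigma_jF'(\bar z;d)+o(\sigma_j). \tag{13}
$$

Since $\rho_j=o(\sigma_j)$, (12) gives $F'(\bar z;d)\ge0$.

(iii) Let $E$ be the set given by Proposition 3 in Appendix B. Fix $a\notin E$ and write $F$ for $F_a$. Let $M\in\mathcal M$ be the manifold containing $\bar z$.

Applying (5) to the last step in (S.1), we obtain points $p_j\to\bar z$ with $\nabla_{\mathcal M}F(p_j)\to0$. By Proposition 3(i) and (ii), $\bar z$ is a critical point of $F|_M$ whose Hessian form $Q$ is nondegenerate, and there is $c\in(0,1]$ such that

$$
\|\nabla_{\mathcal M}F(p)\|\ge3c\quad\text{for all }p\in W\setminus M\text{ near }\bar z. \tag{14}
$$

By part (ii) and Proposition 3(iii), it remains to show that $Q$ is positive definite.

Suppose not. Then $Q(d)<0$ for some unit vector $d\in T_M(\bar z)$. We have $d\in T_W(\bar z)$ and $F'(\bar z;d)=0$. Take a subsequence along which $d^j\to d$. By (12) and (13), the total decrease of $F$ during the descent in (S.2) is $o(\sigma_j)$.

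Consider the first step of this descent with residual $r\le c$, and let $z$ be its end point. Such a step exists as soon as $\rho_j\le c$. By (2), each earlier step has length at most $1/c$ times the decrease that it produces. So the earlier steps have total length $o(\sigma_j)$. The step itself has length at most $\varepsilon_j^3$. Hence

$$
z=\bar z+\sigma_jd+o(\sigma_j).
$$

By (5), for large $j$ there is $p\in W$ with

$$
\|z-p\|\le\varepsilon_j^\gamma=o(\sigma_j^2),\qquad\|\nabla_{\mathcal M}F(p)\|\le2c .
$$

By (14), $p$ belongs to $M$. Since $p=\bar z+\sigma_jd+o(\sigma_j)$, Taylor's formula on $M$ gives

$$
F(z)=F(p)+o(\sigma_j^2)=\bar F+\tfrac12\sigma_j^2Q(d)+o(\sigma_j^2).
$$

This contradicts (12), because $\rho_j=o(\sigma_j^2)$.

(iv) Suppose that $\bar z$ is not a local minimizer. Then the subanalytic function $t\mapsto\min\{F(q):q\in W,\ \|q-\bar z\|=t\}$ is smaller than $\bar F$ for arbitrarily small $t$. By (T1) and (T2), there is $k\in\mathbb N$ such that, for every small $t>0$, some $q_t\in W$ satisfies

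$$
\|q_t-\bar z\|=t,\qquad F(q_t)\le\bar F-t^k .
$$

Fix $m$ with $m(1-\theta)>k$. By local exhaustiveness and (11), for infinitely many $j$ the point $\hat z^j+\sigma_jd^j$ is within $O(\sigma_j^m)$ of $q_{\sigma_j}$. For these $j$, Proposition 2(ii) gives

$$
F(u^j)\le\bar F-\sigma_j^k+O\big(\sigma_j^{m(1-\theta)}\big).
$$

This contradicts (12), because $\rho_j=o(\sigma_j^k)$. □

Part (iv) uses a number of restarts per radius that is exponential in $n$, so its interest is theoretical. Parts (ii) and (iii) need only one direction per radius, and the radii may vanish as fast as one likes. In (iii), the set where $F<\bar F$ can be a thin cusp around $M$ that no restart point ever hits. The proof shows that the alternating steps themselves carry the restart into it.

## 5 Applications

The Aubin property holds at every point of $W$ in two common situations, both of which allow multiple lower level solutions.

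**Corollary 2** *Assume (A1)–(A4) and (9), let $\{d^j\}$ be dense in the unit sphere, and suppose that one of the following holds.*

(a) *$\Gamma$ is a polytope and $f$ is a jointly convex quadratic function.*

(b) *$U(x)\equiv U$, $\nabla f$ is Lipschitz on $X\times U$, and for some $\mu>0$ we have $f(x,y)-\varphi(x)\ge\mu\operatorname{dist}(y,S(x))^2$ on $X\times U$.*

*Then Algorithm 1 converges to a B-stationary point of (SBP). When applied to $F_a$ with $a\notin E$, it converges to a strong local minimizer $(\bar x,\bar y)$. If, in addition, $F(\bar x,\cdot)$ is convex, then $\bar x$ is a strict local minimizer on $X$ of the reduced objective $x\mapsto\min_{y\in S(x)}F_a(x,y)$.*

*Proof* In case (a), write the follower's problem as the minimization of $f(x',w)$ over $(x',w)\in\Gamma$ subject to $x'=x$. The solution set of a convex quadratic program is Lipschitz in the right-hand side of its linear constraints, in the Hausdorff distance, wherever it is nonempty [16]. So $S$ is Lipschitz on $X$.

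In case (b), let $y\in S(x)$ and let $y'$ be its projection onto $S(x')$. Since $f(x,y)\le f(x,y')$,

$$
\mu\|y-y'\|^2\le[f(x',y)-f(x,y)]-[f(x',y')-f(x,y')]\le K\|x-x'\|\,\|y-y'\| .
$$

So $S$ is again Lipschitz. The first two claims now follow from Theorem 4.1.

For the last claim, convexity makes $\bar y$ the unique minimizer of $F_a(\bar x,\cdot)$ on $S(\bar x)$. Suppose that $(x_k,y_k)\in W$, $x_k\to\bar x$, $x_k\ne\bar x$ and $F_a(x_k,y_k)\le F_a(\bar x,\bar y)$. Compactness of $W$ then forces $y_k\to\bar y$, which contradicts strong local minimality. □

The regulated market model of [18, Sect. 5], with the affine shared constraints used in the experiments there, falls under case (a) and has a convex quadratic upper level objective. All conclusions of Corollary 2 therefore apply to the regulator's exact problem.

## 6 Conclusions

For subanalytic data satisfying (A1)–(A3), the convex subproblems of [18], combined with restoration and vanishing restarts, give a method that converges to a feasible point of the unrelaxed bilevel problem. With dense restart directions and the Aubin property at the limit, this point is B-stationary, and it is a strong local minimizer for a generic linear perturbation of the leader's objective. The follower's problem is never perturbed.

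The results are asymptotic. We give no bound on the stage of the last accepted restart, we assume that the subproblems are solved exactly, and the parameter rules are conservative. We do not know whether the Aubin property can be removed from parts (ii) and (iii) of Theorem 4.1.

## Appendix A: Subanalytic tools

We use the following standard facts. For (T1) and (T2), see [9]. For (T3), see [17] and [6, Sect. 4].

**(T1)** Sets and maps defined from subanalytic ones by first-order formulas are subanalytic. A subanalytic set-valued map with nonempty values has a subanalytic selection. Subanalytic sets admit finite decompositions into $C^k$ cells on which given subanalytic maps are $C^k$. The number of connected components of the members of a subanalytic family is uniformly bounded. Taking images or closures does not increase dimension, and $\dim(\operatorname{cl}A\setminus A)<\dim A$ for $A\ne\emptyset$. The critical values of a subanalytic $C^1$ map into $\mathbb R^n$ form a set of dimension less than $n$.

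**(T2)** A subanalytic function on $(0,t_0)$ either vanishes near $0$, or equals $ct^q(1+o(1))$ as $t\downarrow0$ for some $c\ne0$ and $q\in\mathbb Q$.

**(T3)** Let $\psi:\mathbb R^N\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and subanalytic, let $B$ be bounded, and let $c\in\mathbb R$. There are $\theta\in(0,1)$ and $e>0$ such that $|\psi(z)-c|^\theta\le\|v\|$ whenever $z\in B$, $|\psi(z)-c|\le e$ and $v$ is a Fréchet subgradient of $\psi$ at $z$. The same holds for a subanalytic $C^1$ function on a subanalytic $C^1$ manifold, with $v$ its gradient along the manifold. Any constant factor in this inequality can be absorbed by increasing $\theta$ and decreasing $e$.

The next lemma is the usual finite length argument (see [2]), in a form that allows the values to change sign.

**Lemma 1** *Let $\theta\in(0,1)$ and $\tau,A>0$. Let $e_1,\dots,e_N\in\mathbb R$ and $\delta_1,\dots,\delta_N\ge0$ satisfy $|e_i|^\theta\le A\tau\delta_i$ for $i\ge1$ and $e_{i-1}-e_i\ge\tau\delta_i^2$ for $i\ge2$. Then*

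$$
\sum_{i=1}^N\delta_i\le2\delta_1+\frac{4A}{1-\theta}\max_i|e_i|^{1-\theta}.
$$

*Proof* Let $\chi(e)=\operatorname{sign}(e)|e|^{1-\theta}$ and $i\ge2$. If $\delta_i>0$, then $\chi'\ge(1-\theta)/(A\tau(\delta_{i-1}+\delta_i))$ almost everywhere on $[e_i,e_{i-1}]$. Hence

$$
\frac A{1-\theta}\big(\chi(e_{i-1})-\chi(e_i)\big)\ge\frac{\delta_i^2}{\delta_{i-1}+\delta_i}\ge\frac{3\delta_i-\delta_{i-1}}4 .
$$

The inequality between the outer terms also holds when $\delta_i=0$. Summing it over $i=2,\dots,N$ gives the claim. □

## Appendix B: Generic linear perturbations

Let $\mathcal M$ be the partition of Theorem 3.1. The following result is a variant of the generic properties established in [10]. We include a proof because we need it for this particular partition.

**Proposition 3** *There is a closed subanalytic set $E\subset\mathbb R^n$ with $\dim E<n$ such that the following hold for all $a\notin E$ and $\bar z\in M\in\mathcal M$.*

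(i) *$\|\nabla_{\mathcal M}F_a\|$ is bounded away from zero on $W\setminus M$ near $\bar z$.*

(ii) *If $p_k\in W$, $p_k\to\bar z$ and $\nabla_{\mathcal M}F_a(p_k)\to0$, then $\bar z$ is a critical point of $F_a|_M$ with nondegenerate Hessian.*

(iii) *If, in addition, this Hessian is positive definite and $\bar z$ is B-stationary for $F_a$, then $\bar z$ is a strong local minimizer of $F_a$ on $W$.*

*The conditions on the Hessian are vacuous when $\dim M=0$.*

*Proof* For $M\in\mathcal M$, the set

$$
\mathcal L_M=\{(z,b):z\in M,\ P_{T_M(z)}b=\nabla_{\mathcal M}F(z)\}
$$

is a subanalytic $C^1$ manifold of dimension $n$. Let $\pi(z,b)=b$. Let $E$ be the closure of the union, over $M\in\mathcal M$, of the set $\pi(\operatorname{cl}\mathcal L_M\setminus\mathcal L_M)$ and the set of critical values of $\pi|_{\mathcal L_M}$. By (T1), $\dim E<n$.

(i) Otherwise there are $M'\ne M$ and points $p_k\in M'$ with $p_k\to\bar z$ and $\nabla_{\mathcal M}F_a(p_k)\to0$. The points $(p_k,a+\nabla_{\mathcal M}F_a(p_k))$ belong to $\mathcal L_{M'}$ and converge to $(\bar z,a)\notin\mathcal L_{M'}$. This gives $a\in E$, a contradiction.

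(ii) By (i), $p_k\in M$ for large $k$, so $(\bar z,a)\in\mathcal L_M$. In a local parametrization $\zeta$ of $M$, the manifold $\mathcal L_M$ is given by $\nabla(F_b\circ\zeta)=0$. So the kernel of the differential of $\pi|_{\mathcal L_M}$ at $(\bar z,a)$ is identified with the null space of the Hessian of $F_a|_M$. It is trivial because $a$ is a regular value.

(iii) The nearest point projection $P$ onto $M$ is $C^1$ near $\bar z$, and $\nabla(F_a\circ P)(\bar z)=0$. By (i), we can choose $c>0$ and a small closed ball $\mathbb B$ centered at $\bar z$ such that

$$
\|\nabla(F_a\circ P)\|\le c\ \text{ on }\mathbb B,\qquad\|\nabla_{\mathcal M}F_a\|\ge3c\ \text{ on }\mathbb B\cap(W\setminus M).
$$

The function $H=F_a-F_a\circ P$ vanishes on $M$. Along every other manifold of $\mathcal M$, its gradient has norm at least $2c$ in $\mathbb B$. Consequently, for any $z$,

$$
H+c\|\cdot-z\|\ \text{ has no local minimizer on }W\text{ that lies in }(\operatorname{int}\mathbb B)\setminus M. \tag{15}
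$$

We first show that $H\ge0$ on $W$ near $\bar z$. Otherwise, for every small $t>0$ there is $z\in W$ with $\|z-\bar z\|\le t/2$ and $H(z)<0$. Let $q_t$ minimize $H+c\|\cdot-z\|$ over the points of $W$ within distance $t$ of $\bar z$. The minimum is negative, so $q_t\notin M$. By (15), $\|q_t-\bar z\|=t$. Hence $H(q_t)\le-ct/2$, and

$$
F_a(q_t)\le F_a(\bar z)-ct/2+O(t^2).
$$

Any cluster point of $(q_t-\bar z)/t$ as $t\downarrow0$ is then a tangent direction of descent. This contradicts B-stationarity.

Now shrink $\mathbb B$ so that $H\ge0$ on $W\cap\mathbb B$. For $z\in W$ close to $\bar z$, let $q$ minimize $H+c\|\cdot-z\|$ over $W\cap\mathbb B$. Then $c\|q-z\|\le H(z)$, which is small, so $q\in\operatorname{int}\mathbb B$. By (15), $q\in M$, and therefore $H(z)\ge c\|z-Pz\|$. Since the Hessian is positive definite, there are $c',c''>0$ such that, for $z\in W$ near $\bar z$,

$$
F_a(z)-F_a(\bar z)\ge c\|z-Pz\|+c'\|Pz-\bar z\|^2\ge c''\|z-\bar z\|^2. \qquad\square
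$$
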